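# On the Optimal Robustness of Faithful Global Feature Effect Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how robust a global feature effect explanation can be if it must recover additive effects without extrapolating. The answer is governed by the nonlinear variance inflation factor $V$ of the plotted features. We construct an explanation whose average change is $O(V\varepsilon+\sqrt V\delta)$ when the data move by $\varepsilon$ in total variation and the model moves by $\delta$ in root mean square on the data. This holds for all bounded models, in any dimension, with continuous or categorical features. Both terms are optimal among all such explanations. Nonlinearity is necessary: even under arbitrarily weak dependence, an explanation that is linear in the model can be moved by order $\varepsilon\log^2(1/\varepsilon)$. For data perturbations alone, we also characterize the best constant at each individual distribution.

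## 1 Introduction

Feature effect plots summarize how the predictions of a black-box model vary with a feature. They can be manipulated by poisoning the data on which they are computed [3], or by altering the model where no data lie [21].

Baniecki, Casalicchio, Bischl and Biecek [2] bounded the impact of data and model perturbations on three standard methods. Each method lacks something. Partial dependence [7] is Lipschitz in total variation and recovers additive effects, but its model bound involves the whole feature space. Conditional dependence has a model bound on the data domain, but it credits the plotted feature with the effects of correlated ones. Accumulated local effects [1] recover additive effects without extrapolating, but both of their bounds involve derivatives of the model.

The authors of [2] ask whether smoothness can be dispensed with and how feature dependence affects robustness. We study these questions for all methods at once:

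> *How robust can a feature effect explanation be if it must recover additive effects without extrapolating?*

Let $\rho$ bound the maximal correlation between the plotted features and the rest, and put $V=1/(1-\rho^2)$. Our contributions are:

1. We construct *adjusted dependence* (AD), which equals partial dependence when the model is additive or the features are independent. For all models with values in $[0,1]$ and every perturbed distribution $P'$, it satisfies
$$\|\mathrm{AD}(f,P)-\mathrm{AD}(f',P')\|_{L^1(P)}\le C\big(V\,d_{\rm TV}(P,P')+\sqrt V\,\|f-f'\|_{L^2(P)}\big),$$
where $C$ is an absolute constant (Theorem 1).
2. We prove that neither $V$ nor $\sqrt V$ can be improved, even by a method designed for only one kind of perturbation (Theorem 2).
3. We prove that no method that is linear in the model has such a data bound, with any constant, for any $V>1$ (Theorem 3).
4. We characterize the best data constant at each distribution through a Cheeger constant (Theorem 4).

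## 2 Related work

### 2.1 Global feature effect explanations

Recovery of additive components is a standard correctness requirement for effect plots [1, 7]. The generalized functional ANOVA [9] meets it without extrapolating. Its existence and its $L^2$ stability at a fixed distribution are studied in [5, 11], where maximal correlation also appears. In particular, the factor $\sqrt V$ for model perturbations alone is classical, since least squares attains it. Theorem 3 shows that least squares does not satisfy our data bound.

The dependence of such decompositions on the input distribution is examined in [18]. Sampling errors of effect plots are analyzed in [8].

### 2.2 Robustness and stability of explanations

The closest results are the method-specific bounds of [2] and those for local attributions in [14]. To our knowledge, no earlier explanation combines additive recovery, absence of extrapolation, and a total variation Lipschitz bound for all bounded models under only a bound on maximal correlation.

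Several of our tools come from elsewhere. Strongly convex regularization has been used to stabilize vector-valued graph statistics [19] and graph algorithms [15]. We use Huber's loss [10], iterated Tikhonov regularization, and the $L^1$ contraction argument for monotone equations [4]. We select a scale in the manner of Lepski [13] and interpolate between scales as in Whitney's extension method. The exact recovery in Theorem 4 is a form of the threshold property of total variation regularization [17]. The first logarithm in Theorem 3 is familiar from routing on expanders [6, 12].

## 3 Notation and definition of feature effects

Fix any set $s$ of features. Write $X=\mathbf X_s$ for these features and $Z=\mathbf X_{\bar s}$ for the rest. Their joint law $P$ is any Borel probability measure, and $P_X$ is the law of $X$. Expectations and norms $\|\cdot\|_p$ refer to $P$. Primes mark objects built from a second pair $(f',P')$, and $C$ denotes absolute constants. We write $[r]_b=\max(-b,\min(b,r))$ for clipping, and $d_{\rm TV}(P,P')=\sup_A|P(A)-P'(A)|$.

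**Assumption 1.** Models are measurable functions with values in $[0,1]$.

Other bounded ranges follow by rescaling. A model is *additive* if $f(x,z)=f_1(x)+f_2(z)$ everywhere. We may then take $f_1$ to have values in $[0,1]$.

An explanation assigns to $(f,P)$ a function $g(f,P)$ of $x$. Examples are partial dependence $\mathrm{PD}(x)=\mathbb E f(x,Z)$, conditional dependence $\mathbb E[f\mid X=x]$, and $\mathrm{ALE}(x)=\int^x\mathbb E[\partial_xf\mid X=t]\,dt$.

**Definition 1 (Variance inflation).** Let $\rho(P)$ be the maximal correlation of $X$ and $Z$ [20]. Put
$$\operatorname{vif}(P)=\frac1{1-\rho(P)^2}=\sup_u\frac{\operatorname{Var}u(X)}{\mathbb E\operatorname{Var}(u(X)\mid Z)} .$$

For Gaussian features and $|s|=1$, this is the usual variance inflation factor.

**Definition 2 (Admissible explanation).** An explanation is *on-distribution* if, for every $P$, models that agree $P$-almost surely get the same curve and constant models get constant curves. It is *faithful at $P$* if it maps every additive model to $f_1$ plus a constant, $P_X$-almost surely. It is *$V$-admissible* if it is on-distribution and faithful at every $P$ with $\operatorname{vif}(P)\le V$.

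To state lower bounds in their strongest form, we ignore vertical shifts and compare curves only on shared mass:
$$d(g,g')=\inf_c\int|g-g'-c|\,d(P_X\wedge P'_X)\le\|g-g'\|_1 .$$

**Local effects.** Given $Z$, draw $\tilde X$ as a conditionally independent copy of $X$. Put
$$\nabla f=f(X,Z)-f(\tilde X,Z),\qquad \nabla u=u(X)-u(\tilde X).$$
Both evaluation points have law $P$, and swapping them preserves the law of the triple $(X,Z,\tilde X)$. Since $\mathbb E(\nabla f)^2=2\,\mathbb E\operatorname{Var}(f\mid Z)$, we have $\|\nabla f\|_2\le\sqrt2\|f\|_2$. Moreover, $\operatorname{vif}(P)\le V$ means
$$\operatorname{Var}u\le\tfrac V2\,\mathbb E(\nabla u)^2\qquad\text{for all }u\in L^2(P_X).\tag{1}$$

**Definition 3 (Huber fits).** Let $T>0$ and $0<\sigma\le1$. Put $\psi(r)=[r]_\sigma/\sigma$ and $H(r)=\int_0^r\psi$. Starting from $u_0=0$, define
$$u_j=\operatorname*{arg\,min}_{u\in L^2(P_X)}\ \tfrac12\|u-u_{j-1}\|_2^2+T\,\mathbb EH(\nabla f-\nabla u),\qquad r_j=\nabla f-\nabla u_j .$$

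The objective is continuous and strongly convex. Its unique minimizer satisfies
$$\mathbb E[(u_j-u_{j-1})v]=T\,\mathbb E[\psi(r_j)\nabla v]\qquad\text{for all }v\in L^2(P_X).\tag{2}$$
Taking $v=1$ gives $\mathbb Eu_j=0$. The swap symmetry gives $u_j-u_{j-1}=2T\,\mathbb E[\psi(r_j)\mid X]$, so $|u_j-u_{j-1}|\le2T$. We always choose versions of conditional expectations and limits that obey such bounds everywhere.

A small $\sigma$ reduces the bias of the fit but can make it sensitive to the model. We therefore let $\sigma$ tend to zero only as the model approaches additivity.

**Choice of scale.** Fix $V\ge1$ and take $T=2V$. For $k=0,1,\dots$, let $U(2^{-k})$ be the fourth fit $u_4$ computed with $\sigma^4=2^{-k}$. Extend $U$ to $(0,1]$ by linear interpolation, so that $|U(t)|\le16V$. Define
$$q=\min\Big\{1,\ V\inf_{0\le f_1\le1}\|\nabla f-\nabla f_1\|_2^2\Big\},\qquad A_k=\|U(2^{-k})-U(2^{-k-1})\|_1,$$
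where $f_1$ ranges over functions of $x$. The selected scale is
$$\tau=\max\Big\{q,\ \sup_{k\ge0}\min\{2^{-k},\,A_k-2^{-k}\}\Big\}\in[0,1].$$
If $2^{-k}>\tau$, then $A_k\le2^{-k}+\tau\le2\cdot2^{-k}$. Hence
$$\|U(t)-U(\tilde t)\|_1\le4|t-\tilde t|\qquad\text{for }t,\tilde t\in[\tau,1].\tag{3}$$
When $\tau=0$, we define $U(0)$ as the resulting $L^1$ limit.

**Definition 4 (Adjusted dependence).** Put $\bar u=[U(\tau)]_1$ and $h(z)=\mathbb E[f-\bar u(X)\mid Z=z]$. Then
$$\mathrm{AD}(f,P)(x)=\mathbb E[f-h(Z)\mid X=x]+\mathbb Eh(Z).$$

Thus AD is conditional dependence after a robust estimate of the other features' contribution has been removed.

## 4 Theoretical analysis

We first treat each perturbation at a fixed scale $\sigma$. We then show that the choice of scale preserves both bounds, and finally prove optimality.

### 4.1 Robustness to data perturbation

An example shows why a new method is needed. Let $X$ be uniform on $[0,1]$, let $Z$ be binary, and let $f=(1+z\sin\omega x)/2$ with $\omega\in2\pi\mathbb N$. Change $P(Z=1\mid X=x)$ from $1/2$ to $1/2+\varepsilon\cos\omega x$. Every conditional law of $Z$ moves by at most $\varepsilon$, and the variance inflation is at most $1/(1-2\varepsilon^2)$. Yet ALE changes by
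$$\frac{\varepsilon\omega}2\int_0^x\cos^2\omega t\,dt=\frac{\varepsilon\omega x}4+O(\varepsilon),$$
which is unbounded in $\omega$. So boundedness cannot replace the Lipschitz assumption of [2] for ALE itself.

Below we repeatedly use $|\mathbb E_P\xi-\mathbb E_{P'}\xi|\le2\sup|\xi|\cdot d_{\rm TV}(P,P')$.

**Lemma 1.** *(a) The laws of $(X,Z,\tilde X)$ under $P$ and $P'$ are within $3d_{\rm TV}(P,P')$ in total variation.*

*(b) For any laws $Q,Q'$, any conditioning variable $W$, and $|\xi|\le K$,*
$$\mathbb E_Q\big|\mathbb E_Q[\xi\mid W]-\mathbb E_{Q'}[\xi\mid W]\big|\le4K\,d_{\rm TV}(Q,Q').$$

*Proof.* (a) Let $\kappa,\kappa'$ be the conditional laws of $X$ given $Z$. Changing the law of $(X,Z)$ while still drawing $\tilde X$ from $\kappa$ costs $d_{\rm TV}(P,P')$. Then changing $\kappa$ to $\kappa'$ costs
$$d_{\rm TV}(P'_Z\otimes\kappa,P')\le d_{\rm TV}(P'_Z,P_Z)+d_{\rm TV}(P,P')\le2d_{\rm TV}(P,P').$$

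(b) Call the conditional expectations $m,m'$, and put $\zeta=(\xi-m')\operatorname{sgn}(m-m')$. Then $\mathbb E_Q\zeta=\mathbb E_Q|m-m'|$, while $\mathbb E_{Q'}\zeta=0$ and $|\zeta|\le2K$. ∎

**Lemma 2.** *For all $T,\sigma,j$ and all pairs $(f,P)$ and $(f',P')$,*
$$\|u_j-u'_j\|_1\le16\,jT\big(d_{\rm TV}(P,P')+P(f\ne f')\big).$$

*Proof.* Take $v=\operatorname{sgn}(u_j-u_j')$ in (2) for both pairs. In the primed equation, the integrands on both sides are bounded by $2T$. By Lemma 1(a), that equation therefore holds under $P$ up to an error of $(4T+12T)\,d_{\rm TV}(P,P')$. Subtracting the equations gives
$$\|u_j-u_j'\|_1\le\|u_{j-1}-u'_{j-1}\|_1+T\,\mathbb E[(\psi(r_j)-\psi(r'_j))\nabla v]+16T\,d_{\rm TV}(P,P').$$

Where $\nabla f=\nabla f'$, we have $r_j-r_j'=-\nabla(u_j-u'_j)$. The middle integrand is nonpositive there, because $\psi$ and $\operatorname{sgn}$ are nondecreasing. The remaining event has probability at most $2P(f\neq f')$, and on it the integrand is at most 4. Induction on $j$ finishes the proof. ∎

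### 4.2 Robustness to model perturbation

Throughout this subsection, $T=2V$ and $\operatorname{vif}(P)\le V$. We first show that each fit reduces the error on an additive model by a factor $\sigma/2$.

**Lemma 3.** *Let $f$ be additive and put $e_j=f_1-\mathbb Ef_1-u_j$. Then*
$$\|e_j\|_2\le(\sigma/2)^j\qquad\text{and}\qquad V\,\mathbb Er_4^2\le\sigma^8/128 .$$

*Proof.* Here $r_j=\nabla e_j$ and $\mathbb Ee_j=0$. Equation (2) reads
$$\mathbb E[(e_{j-1}-e_j)v]=2V\,\mathbb E[\psi(r_j)\nabla v].$$
The integrand on the right is nonnegative whenever $v$ is a nondecreasing function of $e_j$.

We have $|e_0|\le1$. If $e_{j-1}\le1$, then $v=(e_j-1)_+$ gives $\mathbb E(e_j-1)_+^2\le0$. The lower bound is symmetric, so $|e_j|\le1$ for all $j$.

Next take $v=e_j|e_j|$, for which $|\nabla v|\ge r_j^2/2$. Using (1),
$$V\,\mathbb E[r_j^2;\,|r_j|>\sigma]\le\mathbb E\big[(e_{j-1}-e_j)e_j|e_j|\big]\le\mathbb Ee_j^2\le\tfrac V2\,\mathbb Er_j^2 .$$
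So at least half of $\mathbb Er_j^2$ comes from the event $|r_j|\le\sigma$. Taking $v=e_j$ now yields
$$V\,\mathbb Er_j^2\le2V\sigma\,\mathbb E[\psi(r_j)r_j]\le\sigma\|e_{j-1}\|_2\|e_j\|_2 .$$
Together with (1), this gives $\|e_j\|_2\le(\sigma/2)\|e_{j-1}\|_2$. Both claims follow. ∎

Strong convexity alone gives a model constant of order $\sqrt{V/\sigma}$. The next lemma removes the dependence on $\sigma$ at all scales that AD uses.

**Lemma 4.** *Let $P'=P$ and $\max(q,q')\le2\sigma^4$. Then*
$$\|u_4-u_4'\|_1\le16\sqrt V\,\|\nabla f-\nabla f'\|_2 .$$

*Proof.* Put
$$\Delta=\nabla f-\nabla f',\qquad\delta=\|\Delta\|_2,\qquad v_j=u_j-u_j',\qquad w_j=[r_j]_\sigma-[r'_j]_\sigma.$$

*Step 1: an energy bound for any two models.* We have $\nabla v_j=\Delta-(r_j-r_j')$ and $w_j(r_j-r_j')\ge w_j^2$. Subtract the two equations (2) and take $v=v_j$:
$$\tfrac12\big(\|v_j\|_2^2-\|v_{j-1}\|_2^2\big)\le\frac T\sigma\,\mathbb E[w_j\nabla v_j]\le\frac T\sigma\,\mathbb E[w_j\Delta-w_j^2]\le\frac T{2\sigma}\big(\delta^2-\|w_j\|_2^2\big).$$
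Summing over $j\le4$ gives
$$\|v_4\|_2^2\le8V\delta^2/\sigma,\qquad\|w_4\|_2\le2\delta.\tag{4}$$
This proves the lemma if $\delta=0$ or $\sigma^4\ge1/2$. Assume otherwise, so that $q,q'<1$.

*Step 2: few residuals are clipped.* View a function $f_1$ of $x$ with values in $[0,1]$ as an additive model, and let $r^\circ$ be its fourth residual. If $|r_4|>\sigma$, then either $|r^\circ|>\sigma/2$ or $|[r_4]_\sigma-[r^\circ]_\sigma|\ge\sigma/2$. Apply (4) to the pair $f,f_1$ and Lemma 3 to $f_1$. Markov's inequality gives
$$\mathbb P(|r_4|>\sigma)\le\frac4{\sigma^2}\Big(4\|\nabla f-\nabla f_1\|_2^2+\frac{\sigma^8}{128V}\Big).$$
Taking the infimum over $f_1$ and using $q\le2\sigma^4$ bounds this probability by $33\sigma^2/V$. The same holds for $f'$. Hence the event $B=\{\max(|r_4|,|r_4'|)>\sigma\}$ has probability at most $66\sigma^2/V$.

*Step 3: truncation.* Outside $B$ we have $\nabla v_4=\Delta-w_4$, so $\mathbb E[(\nabla v_4)^2;B^c]\le9\delta^2$. Put $b=\sqrt V\delta/\sigma$ and $y=[v_4]_b$. Then $|\nabla y|\le\min(|\nabla v_4|,2b)$, and (1) gives
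$$\operatorname{Var}y\le\tfrac V2\big(9\delta^2+4b^2\,\mathbb P(B)\big)\le137\,V\delta^2 .$$
By (4) and the inequality $(|t|-b)_+\le t^2/(4b)$, we also have $\|v_4-y\|_1\le2\sqrt V\delta$. Since $\mathbb Ev_4=0$,
$$\|v_4\|_1\le\|y-\mathbb Ey\|_1+2\|v_4-y\|_1\le16\sqrt V\delta .\qquad∎$$

### 4.3 Robustness to both perturbations

**Theorem 1.** *For every $V\ge1$, adjusted dependence is $V$-admissible. It equals partial dependence if $X$ and $Z$ are independent, or if $f$ is additive and $\operatorname{vif}(P)\le V$. For all $f,f',P,P'$,*
$$\|\mathrm{AD}(f,P)-\mathrm{AD}(f',P')\|_1\le CV\big(d_{\rm TV}(P,P')+P(f\ne f')\big).\tag{5}$$
*If $\operatorname{vif}(P)\le V$, then for all $f,f',P'$,*
$$\|\mathrm{AD}(f,P)-\mathrm{AD}(f',P')\|_1\le C\big(V\,d_{\rm TV}(P,P')+\sqrt V\,\|f-f'\|_2\big).\tag{6}$$

*Proof.* *Admissibility.* The construction ignores changes of $f$ on $P$-null sets and returns a constant for a constant model. Under independence, $\mathbb E[h(Z)\mid X]=\mathbb Eh(Z)$, so $\mathrm{AD}=\mathrm{PD}$.

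Let $f$ be additive and $\operatorname{vif}(P)\le V$. Then $q=0$. By Lemma 3, $U(2^{-k})$ is within $2^{-k}/16$ of $f_1-\mathbb Ef_1$. Hence $A_k<2^{-k}$ for all $k$, so $\tau=0$ and $\bar u=f_1-\mathbb Ef_1$. It follows that $h=f_2+\mathbb Ef_1$ and $\mathrm{AD}=f_1+\mathbb Ef_2=\mathrm{PD}$.

*Reduction to two cases.* We bound the change of AD by $C\eta$ in each of the following cases:

- **(I)** The two pairs are arbitrary, and $\eta=V\big(d_{\rm TV}(P,P')+P(f\ne f')\big)$.
- **(II)** $P'=P$ and $\operatorname{vif}(P)\le V$, and $\eta=\sqrt V\|f-f'\|_2$.

Case (I) is (5). Passing through the pair $(f',P)$ then gives (6).

Put $\bar q=\max(q,q')$. Three facts hold in both cases.

(a) We have $|q-q'|\le C\eta$. In case (I), use Lemma 1(a) and $0\le(\nabla f-\nabla f_1)^2\le4$. In case (II), the triangle inequality gives $|\sqrt q-\sqrt{q'}|\le\sqrt2\,\eta$, and $q,q'\le1$.

(b) We have $\|U(t)-U'(t)\|_1\le C\eta$ at every node $t=2^{-k}\ge\bar q/2$, by Lemma 2 in case (I) and Lemma 4 in case (II). By interpolation, the bound also holds for every $t\in(0,1]$ with $t\ge\bar q$.

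(c) Measuring $U'(t)-U'(\tilde t)$ in $L^1(P)$ instead of $L^1(P')$ changes its norm by at most $C\eta$, because $|U'|\le16V$.

*Stability of the scale.* Let $m_k=\min\{2^{-k},A_k-2^{-k}\}$. If $2^{-k}\ge\bar q$, then (b) and (c) give $|A_k-A_k'|\le C\eta$, so $m_k\le\tau'+C\eta$. If $2^{-k}<\bar q$, then $m_k\le\bar q\le\tau'+C\eta$ by (a). Also $q\le\tau'+C\eta$. Thus $\tau\le\tau'+C\eta$. The same estimates give the reverse inequality, so
$$|\tau-\tau'|\le C\eta.$$

*Stability of the curve.* For any $t\in(0,1]$ with $t\ge\max(\tau,\tau')$, combine (3), (b) and (c):
$$\|U(\tau)-U'(\tau')\|_1\le4(t-\tau)+4(t-\tau')+C\eta .$$
Taking the infimum over $t$ gives $\|\bar u-\bar u'\|_1\le C\eta$.

Conditional expectation is an $L^1$ contraction, so Lemma 1(b) yields
$$\|h-h'\|_1\le\|f-f'\|_1+\|\bar u-\bar u'\|_1+8\,d_{\rm TV}(P,P')\le C\eta .$$
The functions $f'-h'$ and $h'$ are bounded by 2. The same argument therefore bounds the changes of $\mathbb E[f-h\mid X]$ and of $\mathbb Eh$ by $C\eta$. ∎

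The perturbed distribution need not have finite variance inflation. Bound (5) also covers the attack of [21]: changing the model on an $\varepsilon$ fraction of the data, and arbitrarily outside the data, moves the curve by $O(V\varepsilon)$.

**Remark 1 (Interactions).** Suppose $\operatorname{vif}(P)\le V$ and $f$ is within $\delta$ of an additive model in $L^2(P)$. By (6), AD is within $C\sqrt V\delta$ of that model's partial dependence.

**Remark 2 (Pointwise bounds).** Suppose $P(dz\mid x)\le M\,P_Z(dz)$ at a point $x$. Definition 4 and the bound on $\|h-h'\|_1$ give, in either case of the proof,
$$|\mathrm{AD}(x)-\mathrm{AD}'(x)|\le\mathbb E\big[|f-f'|\,\big|\,X=x\big]+4\,d_{\rm TV}\big(P(\cdot\mid x),P'(\cdot\mid x)\big)+CM\eta .$$

**Remark 3 (Finite data).** Apply a fixed rule that spreads each of $n$ observations over several of $m$ grid values of $x$, and let $P$ be the resulting law. Then $\operatorname{vif}(P)$ is obtained from the spectrum of an $m\times m$ matrix, and each fit is a convex program in $m$ variables. If $q>0$, only $O(1+\log(1/q))$ fits are needed. By (5), replacing $k$ observations moves the curve by at most $CVk/n$.

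### 4.4 Optimality

**Theorem 2.** *Let $g$ be any $V$-admissible explanation, and let $\varepsilon,\delta\in(0,1]$.*

*(a) There are a model $f$ and distributions $P,P'$ with variance inflation at most $V$ and $d_{\rm TV}(P,P')\le\varepsilon$ such that*
$$d\big(g(f,P),g(f,P')\big)\ge\tfrac14\min(1,V\varepsilon).$$

*(b) There are $P$ with $\operatorname{vif}(P)\le V$ and models with $|f-f'|\le\delta$ on the support of $P$ such that*
$$d\big(g(f,P),g(f',P)\big)\ge\tfrac18\min(1,\sqrt V\delta).$$

*Proof.* (a) Let $X$ be a fair bit. For $t\in[0,1]$, define $P_t$ by an independent choice that sets $Z$ equal to $X$, $2$ or $3$, with probabilities $1-1/V$, $(1-t)/V$ and $t/V$. Then $\operatorname{vif}(P_t)=V$ and $d_{\rm TV}(P_t,P_{\tilde t})=|t-\tilde t|/V$.

Take $f(x,z)=x\,\mathbf 1\{z\ne3\}$. It agrees almost surely with the additive model $x$ under $P_0$, and with the additive model $\mathbf 1\{z=1\}$ under $P_1$. Hence the contrast $g(1)-g(0)$ goes from 1 to 0.

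Divide $[0,1]$ into $N=\lceil1/(V\varepsilon)\rceil$ equal steps. Each step has total variation at most $\varepsilon$, and some step changes the contrast by at least $1/N\ge\frac12\min(1,V\varepsilon)$. The distance $d$ is half the change in contrast.

(b) Let $m=2\lfloor\sqrt V\rfloor\ge\sqrt V$. Let $X$ be uniform on $\mathbb Z_m$, and let $Z$ be $X$ or $X+1$ with equal probability. The conditional expectation operator has singular values $|\cos(\pi k/m)|$, so
$$\operatorname{vif}(P)=\sin^{-2}(\pi/m)\le m^2/4\le V.$$

Let $D$ be the cyclic distance to 0 and put $t=\min(\delta,1/m)$. Take $f=\frac12+t(D(x)-D(z))$ and $f'=\frac12$. Both are additive models, and they differ by at most $\delta$ on the support. Their curves are at distance $t\,\mathbb E|D(X)-m/4|$. This expectation is the trapezoidal average of a convex function on $[0,m/2]$, so it is at least the integral average $m/8$. ∎

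Call an explanation *linear* if each map $g(\cdot,P)$ extends linearly to bounded functions. Partial dependence, conditional dependence, ALE and functional ANOVA are all linear in the model. The next result shows that no admissible linear method can satisfy (6).

**Theorem 3.** *Fix $V>1$. There are $c_V>0$ and a sequence $\varepsilon\to0$ with the following property. For every linear $V$-admissible explanation $g$ and each $\varepsilon$ in the sequence, there are a model $f$ and distributions $P,P'$ with variance inflation at most $V$ and $d_{\rm TV}(P,P')=\varepsilon$ such that*
$$d\big(g(f,P),g(f,P')\big)\ge c_V\,\varepsilon\log^2(1/\varepsilon).$$
*This order is attained. For all such $f,P,P'$, the functional ANOVA main effect for the two blocks $(X,Z)$ changes by at most $CV^2\varepsilon\log^2(e/\varepsilon)$ in the distance $d$.*

*Proof.* We use the following result of [16]. Let $R-1$ be a prime congruent to 1 modulo 4. For infinitely many $n$, there is a connected $R$-regular bipartite graph with $n$ vertices per side and girth at least $\log_{R-1}n$, whose eigenvalues other than $\pm R$ have modulus at most $2\sqrt{R-1}$.

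Let $P$ be the law of the endpoints $(X,Z)$ of a uniform edge. For an edge $a$, let $P^a$ be uniform on the other edges. Then $\varepsilon=d_{\rm TV}(P,P^a)=1/(Rn)$.

*Step 1: all these laws are weakly dependent.* We have $\rho(P)\le\lambda:=2\sqrt{R-1}/R$. For a function $u$ on all vertices, let $S(u)$ be the sum of its squared differences over edges. The Laplacian gap is at least $\mu=R(1-\lambda)$, so one edge contributes at most $2S(u)/\mu$. For large $R$, deleting an edge therefore keeps the graph connected.

Now $\operatorname{vif}(P)$ is the supremum over $u$ of
$$\frac{\min_c\sum_{\text{edges }(x,z)}(u(x)-c)^2}{S(u)}.$$
Deleting an edge does not increase the numerator. Hence
$$\operatorname{vif}(P),\ \operatorname{vif}(P^a)\le\frac1{(1-\lambda^2)(1-2/\mu)}.$$
Fix $R$ so large that this is at most $V$. Below, $c$ denotes positive constants depending on $R$, and $n$ is large.

*Step 2: some edge has large influence.* By linearity and rescaling, admissibility applies to all bounded functions. Put $k_a=g(\mathbf 1_a,P)$.

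Fix two values $x_1,x_2$ of $X$, and let $D$ be the graph distance from $x_1$. The additive function $D(x)-D(z)$ equals $\pm1$ on every edge. Faithfulness gives $D=\sum_a\pm k_a+\text{const}$ on the values of $X$, and therefore
$$\operatorname{dist}(x_1,x_2)\le\sum_a|k_a(x_1)-k_a(x_2)| .$$
A ball of radius $\ell$ has at most $R^{\ell+1}$ vertices, so the left side averages to at least $c\log n$ over uniform $x_1,x_2$. There are $Rn$ edges. Hence some edge $a=(x_0,z_0)$ satisfies
$$\inf_{\theta\in\mathbb R}\|k_a-\theta\|_1\ge c\,\frac{\log n}n .$$

*Step 3: girth amplifies this influence.* Let $D_a$ be the distance from $x_0$ after deleting $a$. By the girth bound, $\ell:=D_a(z_0)\ge c\log n$. Let $\phi$ equal $D_a(x)-D_a(z)$ on the remaining edges and 0 elsewhere, so that $|\phi|\le1$.

Under $P^a$, the function $\phi$ agrees with $D_a(x)-D_a(z)$. Under $P$, it agrees with $D_a(x)-D_a(z)+\ell\,\mathbf 1_a$. Thus
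$$g(\phi,P)-g(\phi,P^a)=\ell k_a+\text{const}.$$
Take $f=(1+\phi)/2$ and $P'=P^a$. Since $P'_X\ge(1-1/R)P_X$, the two curves are at distance at least $c(\log n)^2/n$. This is the lower bound.

*Step 4: the upper bound.* The main effect minimizes $\|\nabla f-\nabla u\|_2$ over centered $u$. By the normal equations it equals $\sum_{k\ge0}K^kb$, where $Ku=\mathbb E[u(\tilde X)\mid X]$ and $b=\mathbb E[\nabla f\mid X]$.

All terms are bounded by 1, so Lemma 1 and induction give
$$\|K^kb-K'^kb'\|_1\le12(k+1)\varepsilon.$$
On centered functions, $K$ has $L^2$ norm $\rho(P)^2$. Hence, under its own distribution, the $k$th term of each series has norm at most $(1-1/V)^k$. Use the first estimate for $k<N=\lceil V\log(e/\varepsilon)\rceil$ and the second for $k\ge N$. The total is at most $6N(N+1)\varepsilon+2V\varepsilon$. ∎

Finally, we refine the data constant for individual distributions. Let
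$$\beta(A)=\mathbb E\min\{P(X\in A\mid Z),\,P(X\notin A\mid Z)\}$$
be the Bayes error of predicting the event $X\in A$ from the other features. Define the Cheeger constant
$$\Phi(P)=\inf_{0<P_X(A)\le1/2}\frac{\beta(A)}{P_X(A)} .$$
Applying Definition 1 to indicators gives $1/\Phi(P)\le2\operatorname{vif}(P)$.

**Theorem 4.** *Let $X$ be nonconstant and $\Phi(P)>0$. Taking the infimum over on-distribution explanations that are faithful at $P$,*
$$\frac12\Big(\frac1{\Phi(P)}-1\Big)\le\inf_g\ \sup_{f,\,P'\ne P}\frac{d\big(g(f,P),g(f,P')\big)}{d_{\rm TV}(P,P')}\le\frac{16}{\Phi(P)} .$$

*Proof.* *Upper bound.* Fix $T=1/\Phi(P)$. At every distribution, let $g$ minimize
$$J(u)=\tfrac12\|u\|_2^2+T\|\nabla f-\nabla u\|_1 .$$
This explanation is on-distribution. Since $|H(r)-|r||\le\sigma/2$, strong convexity shows that $g$ is the $L^2$ limit of $u_1$ as $\sigma\to0$. Lemma 2 therefore bounds the ratio by $16T$.

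It remains to check faithfulness at $P$. Writing $p=P(X\in A\mid Z)$, we have $\|\nabla\mathbf 1_A\|_1=2\,\mathbb E[p(1-p)]\ge\beta(A)$. Integrating over the level sets of $v$ above and below a median gives
$$\|v-\operatorname{med}v\|_1\le T\|\nabla v\|_1.$$
For additive $f$, the function $u^*=f_1-\mathbb Ef_1$ is centered and bounded by 1. Hence
$$J(u^*+v)-J(u^*)=\tfrac12\|v\|_2^2+\mathbb E[u^*(v-\operatorname{med}v)]+T\|\nabla v\|_1\ge\tfrac12\|v\|_2^2,$$
so $g=u^*$.

*Lower bound.* Fix $A$ with $0<P_X(A)\le1/2$, and let $B=\{z:P(X\in A\mid Z=z)>1/2\}$. The additive model $f=(1+\mathbf 1_A(x)-\mathbf 1_B(z))/2$ differs from $1/2$ with probability $\beta(A)$. Let $P'=P(\cdot\mid f=1/2)$, so that $d_{\rm TV}(P,P')=\beta(A)$.

The curve is $\mathbf 1_A/2$ plus a constant under $P$, and it is constant under $P'$. Both $A$ and its complement have shared mass at least $P_X(A)-\beta(A)$. The two curves are therefore at distance at least $(P_X(A)-\beta(A))/2$. Divide by $\beta(A)$ and take the supremum over $A$. ∎

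## 5 Conclusion

A feature effect explanation can recover additive effects, avoid extrapolation, and be Lipschitz in both the data and the model, with no smoothness assumption. Feature dependence costs a factor $V$ for data perturbations and $\sqrt V$ for model perturbations. One explanation attains both factors, no admissible explanation improves either, and no linear one attains the data bound.

**Limitations and future work.** Our main bounds average over the plotted feature, and the pointwise version needs the overlap condition of Remark 2. Adjusted dependence takes an upper bound $V$ as input, and we have not optimized the absolute constants. We have not analyzed the estimation of conditional laws from samples or evaluated the method empirically. Theorems 1 and 2 match over the class $\operatorname{vif}(P)\le V$. Whether the best data and model constants can be attained together at every individual distribution remains open.
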